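# Sharp limits of simultaneous density and probability estimation on the circle and the sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiadis and Percival estimate probabilities of regions by integrating a rate-optimal density estimator. We determine how well any density estimator can do this, compared with the observed frequencies. The densities are $s$-Hölder and bounded below. The regions are arcs or arbitrarily rotated latitude–longitude boxes, with normalized measure bounded away from $0$ and $1$. All risks are worst-case. On the circle, a rate-optimal estimator can beat the frequencies on all such arcs. On the sphere it cannot even match them on the rotations of a single box. Among the estimators that do match them, the least mean integrated squared error has exact order $n^{-(2s-1)/(2s+1)}$, which does not tend to zero when $s\le1/2$. For estimators attaining the minimax rate with a sufficiently large constant, the least relative loss against the frequencies has exact order $n^{-1/(2s+2)}$ on hemispheres, and $n^{-1/(2s+2)}\log n$ on caps or on all boxes. We also find the least polynomial order at which these losses are attained.

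## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations of a random direction, with unknown density $f$ on the circle $\mathbb S^1$ or the sphere $\mathbb S^2$. A density estimator $\widehat f$ is usually asked to do two things: to picture the distribution, and to supply the probability $\widehat{\mathbb P}(A)=\int_A\widehat f$ of any region of interest.

The first task has been studied for decades; see [14, 2, 6]. For regularity $s$, the optimal mean squared error on $\mathbb S^d$ has order $n^{-2s/(2s+d)}$. Georgiadis and Percival [11] recently attained this rate with finite-order estimators, and integrated them in closed form over arcs and latitude–longitude boxes. They bound the mean squared error of the resulting probabilities by the same rate. Their tables compare these probabilities with the *observed frequencies* $\mathbb P_n(A)$, whose mean squared error is $\mathbb P(A)(1-\mathbb P(A))/n$. That comparison leads to the following.

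*Question:* Can a rate-optimal density estimator give probabilities that are never less accurate than the observed frequencies? If not, how much must be lost?

Two lines of work are close to this question. Bickel and Ritov [3] asked whether a rate-optimal estimator can be plugged efficiently into many functionals. They showed that this is impossible for all bounded functions and possible for quadrants; see also [12]. These results concern the leading term $1/n$ of the risk. The next term is well understood in dimension one, where smoothing improves on the empirical distribution function [1, 19, 13, 5]. Efromovich [10] showed that, on an interval or the circle, this improvement is compatible with efficient density estimation. We know of no earlier lower bound showing that the two aims can conflict at second order.

We prove that on the sphere they do conflict, for every estimator, and we find the size of the conflict.

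Section 3 shows that matching the frequencies on the rotations of one region forces a mean integrated squared error of order $n^{-1+d/(2s+1)}$, and that this order is attained. It is the minimax rate for $d=1$ and is polynomially worse for $d=2$.

Section 4 prescribes the accuracy of the density estimator on $\mathbb S^2$ and finds the least relative loss against the frequencies. For the estimators of [11] this loss stays bounded away from zero. Without giving up their rate, it can be reduced to order $n^{-1/(2s+2)}\log n$ and no further. The logarithm is needed for caps of varying radius, but not for hemispheres.

Section 2 fixes the setting, Section 5 concludes, and Section 6 contains the proofs.

**Notation.** We write $\sigma$ for the uniform probability measure on $\mathbb S^d$, $d\in\{1,2\}$. Densities, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\sigma$, so the uniform density is $1$. The geodesic distance is $\rho$, its balls are $B(x,t)$, and $x\cdot y$ is the dot product. We put $\mathbb Pu=\int uf\,d\sigma$ and $\mathbb P_nu=n^{-1}\sum_iu(X_i)$. Positive constants $c,C$, the constants in $\asymp$, and the meaning of "$n$ large" depend only on the parameters $s,L,b,\gamma$ and the cutoff $g$ introduced below.

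## 2. Background

### 2.1. The regions

A *region* of $\mathbb S^1$ is an arc. A *region* of $\mathbb S^2$ is a rotated copy of a box $[\vartheta_1,\vartheta_2]\times[\varphi_1,\varphi_2]$ in spherical coordinates. Fix $0<\gamma\le1/4$ and let $\mathcal B$ be the family of regions with $\gamma\le\sigma(A)\le1-\gamma$.

An *invariant family* is a nonempty subfamily of $\mathcal B$ that is closed under rotations. Examples on $\mathbb S^2$ are the family $\mathcal H$ of hemispheres and the family $\mathcal C$ of all caps in $\mathcal B$.

The boundary of a region in $\mathcal B$ consists of two points, or of at most four circular arcs. Hence, for all $\epsilon,t>0$,
$$
\sigma\{\rho(\cdot,\partial A)\le\epsilon\}\le C\epsilon,\qquad \sigma\big(B(x,t)\cap\{\rho(\cdot,\partial A)\le\epsilon\}\big)\le Ct^{d-1}\epsilon. \tag{2.1}
$$

### 2.2. Spherical harmonics and spectral kernels

Let $\Pi_\ell$ be the projection on the harmonics of degree $\ell$, and let $\lambda_\ell=\sqrt{\ell(\ell+d-1)}$. Let $\mathcal P_D$ be the space of spherical polynomials of degree at most $D$, and $P_\ell$ the Legendre polynomials.

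Fix an even $g\in C^\infty(\mathbb R)$, nonincreasing on $[0,\infty)$, with $g=1$ on $[0,1]$ and $g=0$ on $[2,\infty)$. For $M\ge1$ set
$$
K_M=\sum_{\ell\ge0}g(\lambda_\ell/M)\Pi_\ell,\qquad S_M=I-K_M .
$$
The operator $K_M$ has range in $\mathcal P_{2M}$ and is the identity on $\mathcal P_{M/2}$.

We use the following case of [6, Theorem 3.1]. On a compact Riemannian manifold of dimension $q$, with nonnegative Laplacian $\mathsf L$, the kernel of $g(\sqrt{\mathsf L}/M)$ satisfies, for every $k$,
$$
|g(\sqrt{\mathsf L}/M)(x,y)|\le C_kM^q(1+M\rho(x,y))^{-k}. \tag{2.2}
$$
In particular, $K_M$ and $S_M$ are uniformly bounded on every $L^p(\sigma)$, $1\le p\le\infty$.

Let $\|\cdot\|_{(s)}\ge\|\cdot\|_\infty$ be the classical Hölder norm of order $s>0$. It satisfies the product, Bernstein and Jackson inequalities (see [18] and [7, Chapter 4]):
$$
\|uv\|_{(s)}\le C\|u\|_{(s)}\|v\|_{(s)},\qquad \|p\|_{(s)}\le CD^s\|p\|_\infty\quad(p\in\mathcal P_D,\ D\ge1), \tag{2.3}
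$$
$$
\inf_{p\in\mathcal P_D}\|u-p\|_\infty\le CD^{-s}\|u\|_{(s)}\quad(D>0). \tag{2.4}
$$
Also $\|\nabla p\|_\infty\le D\|p\|_\infty$ for $p\in\mathcal P_D$.

### 2.3. Densities, estimators and risks

Fix $s,L>0$ and $0<b<1$. Let $\mathcal F$ be the set of densities with $f\ge b$ and $\|f-1\|_{(s)}\le L$.

An *estimator* is any measurable function of the sample with values in $L^2(\sigma)$. As in [11], it may take negative values. It has *order at most $D$* if its values lie in $\mathcal P_D$. We put
$$
\operatorname{MISE}(\widehat f)=\sup_{f\in\mathcal F}\mathbb E_f\|\widehat f-f\|_2^2 .
$$

By (2.4), $\|S_Mf\|_\infty\le CM^{-s}$ on $\mathcal F$. Moreover $\|K_M(x,\cdot)\|_2^2\le\dim\mathcal P_{2M}$. So the kernel estimator $\widehat f=K_M\mathbb P_n:=n^{-1}\sum_iK_M(\cdot,X_i)$ satisfies
$$
\sup_{f\in\mathcal F}\sup_x\mathbb E_f(\widehat f(x)-f(x))^2\le C\big(M^d/n+M^{-2s}\big). \tag{2.5}
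$$

The *excess* of an estimator over the frequencies, on a family $\mathcal A$, is
$$
\Delta(\widehat f;\mathcal A)=\sup_{f\in\mathcal F}\sup_{A\in\mathcal A}\Big\{n\,\mathbb E_f\big(\widehat{\mathbb P}(A)-\mathbb P(A)\big)^2-\mathbb P(A)\big(1-\mathbb P(A)\big)\Big\}.
$$
Since $\mathbb P(A)(1-\mathbb P(A))\asymp1$, this measures the relative loss of accuracy. We say that $\widehat f$ *matches the frequencies* on $\mathcal A$ if $\Delta(\widehat f;\mathcal A)\le0$. With $T=\widehat{\mathbb P}(A)-\mathbb P_n(A)$, the expression in braces equals
$$
n\,\mathbb E_fT^2+2n\operatorname{Cov}_f\big(T,\mathbb P_n(A)\big). \tag{2.6}
$$

Two scales govern the results:
$$
N_0=n^{1/(2s+d)},\qquad N_1=n^{1/(2s+1)}.
$$
The minimax rate is $N_0^d/n$. The two scales coincide on the circle, while $N_1/N_0\to\infty$ on the sphere.

## 3. Estimators that match the observed frequencies

We begin with the lower bounds. They use the accuracy of the density estimator at the uniform density only.

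**Theorem 3.1.** *Let $d\in\{1,2\}$. There are constants $c,C>0$ and $c_1\in(0,1)$ such that the following hold for every invariant family $\mathcal A$ and every estimator $\widehat f$.*

*(a) $\Delta(\widehat f;\mathcal A)\ge-C/N_1$.*

*(b) If $1\le N\le c_1N_1$ and $\mathbb E_1\|\widehat f-1\|_2^2\le N^d/n$, then $\Delta(\widehat f;\mathcal A)\ge c/N$.*

*(c) If, in addition to the hypotheses of (b), $d=2$ and $\mathcal A\supset\mathcal C$, then*
$$
\Delta(\widehat f;\mathcal A)\ge c\min\Big\{\frac{\log N}{N},\ \frac n{N^{2s+2}}\Big\}.
$$

For the converse, let $\widehat f_M=(2K_M-K_M^2)\mathbb P_n$. This is a spectral estimator of the kind used in [11], with symbol $2g-g^2$, bandwidth $1/M$ and order at most $2M$.

**Proposition 3.2.** *Let $d\in\{1,2\}$. For all $M$ larger than a constant, $\widehat f_M$ satisfies (2.5) and*
$$
\Delta(\widehat f_M;\mathcal B)\le-\frac cM+\frac{Cn}{M^{2s+2}}.
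$$

These two results answer the first half of the Question.

**Theorem 3.3.** *Let $d\in\{1,2\}$, let $\mathcal A$ be an invariant family, and let $n$ be large. Then*
$$
\inf\big\{\operatorname{MISE}(\widehat f):\Delta(\widehat f;\mathcal A)\le0\big\}\asymp
\begin{cases}n^{-2s/(2s+1)},&d=1,\\ n^{-(2s-1)/(2s+1)},&d=2.\end{cases}
$$
*The same holds with the pointwise risk in (2.5) in place of the MISE.*

**Remark 3.1.**

(a) On the circle, dividing the bandwidth of [11] by a large constant and using the symbol $2g-g^2$ keeps the optimal rate and beats the frequencies on $\mathcal B$. The order $1/N_1$ of the gain is the familiar one from distribution function estimation [1, 13].

(b) On the sphere with $s\le1/2$, estimators that match the frequencies are inconsistent in mean integrated squared error, even at the uniform density. The values $s=0.5$ and $s=0.05$ both occur in the numerical studies of [11].

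(c) The lower bounds remain true for every class of densities containing $\mathcal F$. They do use all rotations of a region, and we claim nothing for boxes tied to one fixed polar axis.

## 4. Probability estimation at a prescribed density risk

Now let $d=2$. The least excess compatible with a given density risk is
$$
\Delta^*(N;\mathcal A)=\inf\big\{\Delta(\widehat f;\mathcal A):\operatorname{MISE}(\widehat f)\le N^2/n\big\}.
$$
Rate optimality corresponds to $N\asymp N_0$.

**Theorem 4.1.** *Let $d=2$. There are constants $C_0,C_1$ such that the following hold for large $n$.*

*(a) If $N\ge C_1N_1$, then $-\Delta^*(N;\mathcal A)\asymp1/N_1$ for every invariant family $\mathcal A$.*

*(b) If $C_0N_0\le N\le c_1N_1$, then $\Delta^*(N;\mathcal H)\asymp1/N$.*

*(c) If $C_0N_0\le N\le\min\{c_1N_1,\sqrt n/\log n\}$, then*
$$
\Delta^*(N;\mathcal C)\asymp\Delta^*(N;\mathcal B)\asymp\min\Big\{\frac{\log n}N,\ \frac n{N^{2s+2}}\Big\}.
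$$

*In (b) and (c), the upper bound is attained by an estimator of order at most $C(n/\Delta^*)^{1/(2s+2)}$.*

The next result shows that this order cannot be lowered by more than a constant factor. It also places the estimators of [11] on the same scale.

**Proposition 4.2.** *Let $d=2$ and let $\mathcal A$ be an invariant family.*

*(a) Every estimator of order at most $D$, where $1\le D\le c_1N_1$, has $\Delta(\widehat f;\mathcal A)\ge cnD^{-2s-2}$.*

*(b) Let $g_0$ be a fixed symbol tending to zero at infinity, and let $h=n^{-1/(2s+2)}$. For large $n$, every truncation of $\sum_\ell g_0(h\lambda_\ell)\Pi_\ell\mathbb P_n$ has excess at least a positive constant, depending also on $g_0$. This covers the estimators of [11, Theorem 3.1].*

**Remark 4.1.**

(a) Take $N=C_0N_0$. The constant excess in Proposition 4.2(b) then improves to order $n^{-1/(2s+2)}\log n$ on $\mathcal B$, and to order $n^{-1/(2s+2)}$ on $\mathcal H$. By Theorem 3.1, no rate-optimal estimator achieves a smaller order.

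(b) For these improvements, polynomial order $Cn^{(2s+3)/(2s+2)^2}$ suffices. The cutoff of [11] has order $n^{(s+r)/((2s+2)(r-2))}$, with $r\le s+6$ for the symbols recommended there, and this is larger. That cutoff therefore retains enough harmonics, but they have to be used differently.

(c) The restriction $N\le\sqrt n/\log n$ is automatic for $s>1/2$ and large $n$. It only excludes MISE budgets above $(\log n)^{-2}$.

(d) The estimator for hemispheres is explicit. The one for $\mathcal B$ involves a minimum-distance search, and we make no claim about its computational cost.

The lower bounds rest on the following lemma, which says that a small excess forces a small bias.

**Lemma 4.3.** *Let $d\in\{1,2\}$. There is $\epsilon_0>0$ with the following property. If $\mathcal A$ is an invariant family and $\Delta=\Delta(\widehat f;\mathcal A)<\infty$, then every $A\in\mathcal A$ and every density with $\|f-1\|_{(s)}\le\epsilon_0$ satisfy*
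$$
|\mathbb E_f\widehat{\mathbb P}(A)-\mathbb P(A)|\le\beta_n,\qquad\text{where}\quad n\beta_n^2=4\max\{\Delta,0\}+C/N_1 .
$$

## 5. Conclusion

On the circle, one bandwidth serves both for the density and for the probabilities of arcs. On the sphere, these tasks have the different scales $N_0$ and $N_1$. Nonlinear estimators greatly reduce the loss against the frequencies while remaining rate-optimal. To remove the loss altogether, however, every estimator must accept the density risk of a kernel estimator with bandwidth of order $1/N_1$.

We have not determined the exact constants, nor the upper bound for caps outside the range of Theorem 4.1(c) when $s\le1/2$.

## 6. Appendix

### 6.1. Approximation of indicator functions

**Lemma 6.1.** *Let $A\in\mathcal B$, $f\in\mathcal F$, $M\ge1$ and $u=S_M1_A$.*

*(a) We have $|u(x)|\le C(1+M\rho(x,\partial A))^{-3}$, and*
$$
\|u\|_1\le\frac CM,\qquad\int_{B(x,t)}|u|\,d\sigma\le\frac{Ct^{d-1}}M,\qquad|\mathbb Pu|\le\frac C{M^{s+1}}.
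$$

*(b) $\|u\|_2^2\asymp1/M$.*

*(c) $\|\Pi_\ell1_A\|_2\le C/\ell$ for $\ell\ge1$.*

*Proof.* (a) We have $u(x)=\int K_M(x,y)(1_A(x)-1_A(y))\,d\sigma(y)$, and the integrand vanishes when $\rho(x,y)<\rho(x,\partial A)$. Thus (2.2) gives the pointwise bound, and (2.1) gives the two integral bounds. Since $u\perp\mathcal P_{M/2}$, (2.4) gives $|\mathbb Pu|\le CM^{-s}\|u\|_1$.

(b) The upper bound follows from (a). For the lower bound we may assume $\|u\|_2\le\gamma/4$. Put $p=K_M1_A$ and $q=\min\{3/4,\max\{1/4,p\}\}$. Then $|q-(\frac14+\frac121_A)|\le|u|$, so $q$ has $L^1$ distance at least $\gamma/4$ from every constant. The $L^1$ Poincaré inequality and $\|\nabla p\|_\infty\le CM$ give
$$
\gamma/4\le C\|\nabla q\|_1\le CM\,\sigma\{1/4<p<3/4\}\le16CM\|u\|_2^2 .
$$

(c) For an arc this is immediate. Let $d=2$ and let $Y$ be a harmonic of degree $\ell$ with $\|Y\|_2=1$. By Green's formula, $\lambda_\ell^2\int_AY\,d\sigma$ is a fixed multiple of the flux of $\nabla Y$ through $\partial A$. It suffices to bound the flux through one circular arc by $C\ell$.

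Choose coordinates in which the arc is $\{\theta=\vartheta,\ \phi\in I\}$. Expand $Y=\sum_{|m|\le\ell}a_my_m(\theta)e^{im\phi}$ in the standard orthonormal basis, with $y_m$ real. Then
$$
\sum_m|a_m|^2=1,\qquad\int_0^\pi y_m^2\sin\theta\,d\theta=2,\qquad\sum_my_m^2=2\ell+1 .
$$
Following Sonin's classical device, set
$$
E_m=(\sin\theta\,y_m')^2+(\lambda_\ell^2\sin^2\theta-m^2)y_m^2 .
$$
We have $E_m(0)=0$, and the associated Legendre equation gives $E_m'=2\lambda_\ell^2\sin\theta\cos\theta\,y_m^2$. Hence $E_m\le4\lambda_\ell^2$, so $(\sin\vartheta\,y_m'(\vartheta))^2\le4\lambda_\ell^2+m^2y_m(\vartheta)^2$. The squared modulus of the flux is therefore
$$
\Big|\sum_ma_m\sin\vartheta\,y_m'(\vartheta)\int_Ie^{im\phi}d\phi\Big|^2\le C\sum_m\frac{4\lambda_\ell^2+m^2y_m(\vartheta)^2}{1+m^2}\le C\ell^2. \qquad\square
$$

### 6.2. Proofs of Lemma 4.3 and Theorem 3.1(a)

We adapt the differential inequality of Hodges and Lehmann [15] to a smooth approximation of the least favourable family. The cosine weight below is the usual one of second-order minimax theory; compare [17].

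Assume $\Delta<\infty$, and let $f$ and $A$ be as in the lemma. Put $w=K_{N_1}1_A$ and
$$
f_t=\frac{fe^{tw}}{\int fe^{tw}d\sigma},\qquad|t|\le t_0:=\epsilon_0N_1^{-s}.
$$
By (2.3), $\|f_t-1\|_{(s)}\le C\epsilon_0$. So $f_t\in\mathcal F$ if $\epsilon_0$ is small. Note that $nt_0^2=\epsilon_0^2N_1$.

Let $T=\widehat{\mathbb P}(A)-\mathbb P_n(A)$. The bias at $f_t$ is $\beta(t)=\mathbb E_{f_t}T$, and differentiating the likelihood gives $\beta'(t)=n\operatorname{Cov}_{f_t}(T,\mathbb P_nw)$. By (2.6) and the inequality $2|xy|\le x^2/2+2y^2$,
$$
\Delta\ge\frac n2\mathbb E_{f_t}T^2+2\beta'(t)-2\operatorname{Var}_{f_t}\big((1_A-w)(X_1)\big).
$$
Lemma 6.1(b) now yields
$$
\frac n2\beta^2+2\beta'\le\eta:=\Delta+C/N_1\quad\text{on }[-t_0,t_0]. \tag{6.1}
$$

Multiply (6.1) by $\phi^2$, where $\phi(t)=\cos(\pi t/(2t_0))$, and integrate by parts:
$$
\eta\int\phi^2\ge\int\Big(\frac n2\phi^2\beta^2-4\phi\phi'\beta\Big)\ge-\frac8n\int(\phi')^2 .
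$$
Thus $\eta\ge-2\pi^2/(nt_0^2)$, which proves Theorem 3.1(a).

For the lemma, note that $-\beta(-t)$ also satisfies (6.1), so we may assume $\beta(0)\le0$. Suppose that $n\beta(0)^2>4\max\{\eta,0\}$. Then $\beta'\le-n\beta^2/8<0$ wherever $\beta\le\beta(0)$. Hence $\beta$ decreases on $[0,t_0]$, and $(1/\beta)'\ge n/8$ there. Since $1/\beta(t_0)<0$, we get $|\beta(0)|\le8/(nt_0)$. In all cases, therefore,
$$
n\beta(0)^2\le4\max\{\eta,0\}+64/(\epsilon_0^2N_1). \qquad\square
$$

### 6.3. Proofs of Theorem 3.1(b), (c) and Proposition 4.2

We turn the bias bound into a variance bound by a change of measure, in the spirit of [4, 9], averaging over alternatives as in [16]. We may assume $\Delta<\infty$.

*Step 1: the perturbations.* For $M\ge2$ put
$$
v_A=(K_{QM}-K_M)1_A=S_M1_A-S_{QM}1_A ,
$$
where $Q\ge2$ is a constant. If $Q$ is large enough, Lemma 6.1 gives
$$
\|v_A\|_2^2\asymp\frac1M,\qquad|v_A|\le C(1+M\rho(\cdot,\partial A))^{-3},\qquad\|\Pi_\ell v_A\|_2\le\frac C\ell. \tag{6.2}
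$$
Also $v_A\in\mathcal P_{2QM}$ and $v_A\perp\mathcal P_{M/2}$. By (2.3), there is $\epsilon_1>0$ such that Lemma 4.3 applies to the densities $1\pm tv_A$ for $0\le t\le\epsilon_1M^{-s}$.

We claim that $K_M1_A=\int k_M(R)1_{RA}\,dR$ with $\int|k_M|\,dR\le C$, where $dR$ is the Haar probability on the rotation group. For $d=1$, $k_M$ is the convolution kernel of $K_M$. For $d=2$, take
$$
k_M=\sum_\ell(2\ell+1)g(\lambda_\ell/M)\chi_\ell,
$$
where $\chi_\ell$ is the character of $SO(3)$ on the harmonics of degree $\ell$. The identity follows from Schur orthogonality. The $L^1$ bound follows from (2.2) on $SO(3)$, whose Laplacian has the eigenvalues $\ell(\ell+1)$.

So $v_A$ is a signed average of rotations of $1_A$, with bounded total weight. As $\mathcal A$ is invariant, Lemma 4.3 gives
$$
\big|\mathbb E_f\langle\widehat f-f,v_A\rangle\big|\le C\beta_n\qquad\text{for }f=1\pm tv_A,\quad A\in\mathcal A. \tag{6.3}
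$$

*Step 2: averaging.* Write $t^2=\tau M/n$, so that the restriction on $t$ becomes
$$
\tau\le\epsilon_1^2nM^{-2s-1}. \tag{6.4}
$$
Let $\mu$ be a rotation-invariant probability on $\mathcal A$, and set
$$
\Lambda_A=\frac12\prod_i(1+tv_A(X_i))-\frac12\prod_i(1-tv_A(X_i)),\qquad G=\int\Lambda_Av_A\,d\mu(A).
$$
By (6.3), $\mathbb E_1[\Lambda_A\langle\widehat f-1,v_A\rangle]\ge t\|v_A\|_2^2-C\beta_n$. Integrating in $A$ and using Cauchy–Schwarz,
$$
c\sqrt{\frac\tau{nM}}-C\beta_n\le\mathbb E_1\langle\widehat f-1,G\rangle\le\Big(\frac{N^d}n\,\mathbb E_1\|G\|_2^2\Big)^{1/2}. \tag{6.5}
$$

Let $r=r(A,A')=M\langle v_A,v_{A'}\rangle$, so that $|r|\le C$. Then
$$
|\mathbb E_1\Lambda_A\Lambda_{A'}|=\tfrac12\big|(1+\tau r/n)^n-(1-\tau r/n)^n\big|\le\sinh(\tau|r|)\le\tau|r|\cosh(\tau r).
$$
Consequently
$$
\mathbb E_1\|G\|_2^2\le\frac\tau M\,\mathcal J,\qquad\mathcal J:=\iint r^2\cosh(\tau r)\,d\mu\,d\mu .
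$$
Suppose that $\mathcal J\le CM^{-d}$. The right side of (6.5) is then at most $C(N/M)^{d/2}\sqrt{\tau/(nM)}$. Taking $M=\kappa N$ with a large constant $\kappa$, we obtain
$$
4\max\{\Delta,0\}+C/N_1=n\beta_n^2\ge c\tau/N. \tag{6.6}
$$

To bound $\mathcal J$ we use Schur orthogonality (Parseval's identity when $d=1$) and (6.2):
$$
\int r(A,RA')^2\,dR=M^2\sum_{\ell>M/2}\frac{\|\Pi_\ell v_A\|_2^2\,\|\Pi_\ell v_{A'}\|_2^2}{\operatorname{rank}\Pi_\ell}\le CM^{-d}.
$$
By the invariance of $\mu$,
$$
\iint r^2\,d\mu\,d\mu\le CM^{-d}. \tag{6.7}
$$

*Step 3: proof of (b).* Let $\mu$ be the law of a uniformly rotated member of $\mathcal A$, and take $\tau=1$. By (6.7), $\mathcal J\le CM^{-d}$. If $c_1$ is small, then (6.4) holds and the term $C/N_1$ in (6.6) is at most half of the right side. Hence $\Delta\ge c/N$.

*Step 4: proof of (c).* Let $\mu$ be the law of the cap $\{x:x\cdot\nu\ge z\}$, with $\nu$ uniform on $\mathbb S^2$ and $z$ independent and uniform on $[-1/2,1/2]$. Put $\delta=M^{-3/4}$. Call two caps *close* if, for some sign $\epsilon$,
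$$
|\nu-\epsilon\nu'|\le\delta\quad\text{and}\quad|z-\epsilon z'|\le2\delta .
$$
Close pairs have probability at most $C\delta^3=CM^{-9/4}$. We show that all other pairs satisfy
$$
|r|\le CM^{-1/8}. \tag{6.8}
$$
With $\omega(y)=(1+M|y|)^{-3}$, (6.2) gives
$$
|r|\le CM\int\omega(x\cdot\nu-z)\,\omega(x\cdot\nu'-z')\,d\sigma(x).
$$

Suppose first that $|\nu-\epsilon\nu'|\le\delta$ for some sign. Then $|z-\epsilon z'|>2\delta$, so at every $x$ one of the two arguments of $\omega$ has modulus at least $\delta/2$. Each factor has integral at most $C/M$. Thus $|r|\le C(M\delta)^{-3}$.

Otherwise, the angle $\alpha$ between $\nu$ and $\nu'$ has $\sin\alpha\ge\delta/2$. Use the coordinates $y=x\cdot\nu$ and the azimuth $\phi$, in which $d\sigma=dy\,d\phi/(4\pi)$ and
$$
x\cdot\nu'=a\cos\phi+y\cos\alpha,\qquad a=\sqrt{1-y^2}\,\sin\alpha .
$$
The range $|y|>3/4$ contributes at most $CM^{-2}$ to $|r|$. For $|y|\le3/4$ we have $a\ge c\delta$. The set of $\phi$ for which $a\cos\phi$ lies in a given interval of length $l$ has measure at most $C\sqrt{l/a}$. Hence
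$$
\int\omega(x\cdot\nu'-z')\,d\phi\le C(M\delta)^{-1/2}.
$$
Integration in $y$ completes the proof of (6.8).

Now take $\tau=\min\{\epsilon_2\log M,\ \epsilon_1^2nM^{-2s-1}\}$ with a small constant $\epsilon_2$. By (6.7) and (6.8),
$$
\mathcal J\le CM^{-2}+CM^{-9/4}e^{C\tau}\le CM^{-2}.
$$
So (6.6) holds for this $\tau$. By part (b), $1/N_1\le C\Delta$, and (c) follows.

*Step 5: proof of Proposition 4.2.* Apply (6.3) with $f=1+tv_A$ and $t=\epsilon_1M^{-s}$.

For (a), take $M=2D$. Then $\langle\widehat f,v_A\rangle=0$, so $t\|v_A\|_2^2\le C\beta_n$. Therefore
$$
n\beta_n^2\ge cnD^{-2s-2}=cN_1^{-1}(N_1/D)^{2s+2}.
$$
The term $C/N_1$ in $n\beta_n^2$ is absorbed if $c_1$ is small.

For (b), take $M=\kappa/h$, with $\kappa$ so large that $|g_0(h\lambda_\ell)|\le1/2$ for $\ell>M/2$. The left side of (6.3) is then at least $t\|v_A\|_2^2/2$. Hence $n\beta_n^2\ge cnM^{-2s-2}=c\kappa^{-2s-2}$, while $C/N_1\to0$. $\square$

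### 6.4. Proofs of Proposition 3.2 and Theorem 3.3

The bias of $\widehat f_M$ is $-S_M^2f$, and its symbol takes values in $[0,1]$. So (2.5) follows as for $K_M\mathbb P_n$.

Write $S=S_M$, $z=S1_A$ and $u=Sz$. Then $\widehat{\mathbb P}(A)=\mathbb P_n(1_A-u)$ and $|\mathbb Pu|=|\langle Sf,z\rangle|\le CM^{-s-1}$. The quantity (2.6) is therefore at most
$$
\mathbb P(u^2)-2\mathbb P(u1_A)+CM^{-s-1}+CnM^{-2s-2}. \tag{6.9}
$$

Let $\alpha=\min\{s,1\}$. Both $\psi=f$ and $\psi=\sqrt f$ are $\alpha$-Hölder, uniformly on $\mathcal F$. The commutator of $S$ with multiplication by $\psi$ has kernel $K_M(x,y)(\psi(x)-\psi(y))$. By (2.2) and Schur's test, its norms on $L^2$ and $L^\infty$ are at most $CM^{-\alpha}$. Since $S$ is a self-adjoint contraction of $L^2$, Lemma 6.1 gives
$$
\mathbb P(u1_A)=\langle S(f1_A),z\rangle\ge\mathbb P(z^2)-CM^{-1-\alpha},
$$
$$
\|\sqrt f\,u\|_2\le\|S(\sqrt f\,z)\|_2+CM^{-\alpha}\|z\|_2\le\|\sqrt f\,z\|_2+CM^{-1/2-\alpha}.
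$$
So (6.9) is at most $-\mathbb P(z^2)+CM^{-1-\alpha}+CnM^{-2s-2}$. As $\mathbb P(z^2)\ge b\|z\|_2^2\ge c/M$, Proposition 3.2 follows.

Take $M$ to be a large constant multiple of $N_1$. Then $\Delta(\widehat f_M;\mathcal B)\le-c/N_1$, and the pointwise risk is at most $CN_1^d/n$. Conversely, by Theorem 3.1(b), an estimator with $\Delta\le0$ has $\mathbb E_1\|\widehat f-1\|_2^2>(c_1N_1)^d/n$. The pointwise risk dominates the MISE, so Theorem 3.3 follows. $\square$

### 6.5. Proof of Theorem 4.1

All the lower bounds are contained in Theorem 3.1, since $\log N\asymp\log n$ in (c). The upper bound in (a) was just proved.

For (b) and (c) put $M=N/C_0$, so that $N_0\le M\le N_1$. The estimators below have MISE at most $C(M^2/n+M^{-2s})\le2CM^2/n$, with $C$ independent of $C_0$. This is at most $N^2/n$ if $C_0\ge8$ is large enough.

#### Hemispheres

We threshold the transformed data and then invert the transform, as in Donoho's treatment of inverse problems [8].

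Let $H_\nu=\{x:x\cdot\nu\ge0\}$ and $\mathsf Hu(\nu)=\langle u,1_{H_\nu}\rangle$. By the Funk–Hecke formula [7, Theorem 1.2.9], $\mathsf H$ multiplies harmonics of degree $\ell$ by $\frac12\int_0^1P_\ell$. This number vanishes for even $\ell\ge2$. For odd $\ell$ it equals $P_{\ell-1}(0)/(2\ell+2)$, whose modulus has order $\ell^{-3/2}$. So $\mathsf H$ is invertible on the odd elements of $\mathcal P_D$, and the inverse has $L^2$ norm at most $CD^{3/2}$.

Put $D=(nM)^{1/(2s+2)}\in[M,N_1]$ and $M_j=2^jM$. Let $J$ be the first index with $M_J\ge D$. For $0\le j<J$ and a large constant $\kappa$, define
$$
v_{j,\nu}=(K_{M_{j+1}}-K_{M_j})1_{H_\nu},\qquad V_j(\nu)=\mathbb P_nv_{j,\nu},\qquad t_j=\frac{\kappa(j+1)}{\sqrt{nM_j}}.
$$
Let $\psi_j(y)=\max\{-t_j,\min\{y,t_j\}\}$ and $Z_j=V_j-\psi_j(V_j)$. Both $V_j$ and $Z_j$ are odd functions of $\nu$. The estimator is
$$
\widehat f=K_M\mathbb P_n+\sum_{j<J}\mathsf H^{-1}K_{4M_j}Z_j ,
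$$
and its order is at most $8D$.

*Density risk.* We have
$$
|Z_j|\le|\mathbb EV_j|+(|V_j-\mathbb EV_j|-t_j)_+ .
$$
Here $\mathbb EV_j=\mathsf H(K_{M_{j+1}}-K_{M_j})f$ has $L^2$ norm at most $CM_j^{-3/2-s}$. By Lemma 6.1, $|v_{j,\nu}|\le C$ and $\mathbb P|v_{j,\nu}|\le C/M_j$. Since $M_j\le n$, Bernstein's inequality gives
$$
\Pr\big(\sqrt{nM_j}\,|V_j(\nu)-\mathbb EV_j(\nu)|>y\big)\le Ce^{-cy}.
$$
For large $\kappa$ it follows that $\mathbb E(|V_j-\mathbb EV_j|-t_j)_+^2\le C16^{-j}/(nM_j)$ at every $\nu$. Hence
$$
\big(\mathbb E\|\mathsf H^{-1}K_{4M_j}Z_j\|_2^2\big)^{1/2}\le C2^{-js}M^{-s}+C2^{-j}M/\sqrt n .
$$
Summing over $j$ and using (2.5) gives the required MISE.

*Excess.* Let $A=H_\nu$ and $u=S_{M_J}1_A$. As a function of $\nu$, $V_j$ only has components with $\lambda_\ell\le4M_j$, so $K_{4M_j}V_j=V_j$. Telescoping gives
$$
T=-\mathbb P_nu-U,\qquad U=\sum_{j<J}\int K_{4M_j}(\nu,\nu')\,\psi_j(V_j(\nu'))\,d\sigma(\nu').
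$$
By Lemma 6.1 and the choice of $D$,
$$
n\mathbb E(\mathbb P_nu)^2\le\frac C{M_J}+\frac{Cn}{M_J^{2s+2}}\le\frac CM,\qquad n|\operatorname{Cov}(\mathbb P_nu,\mathbb P_n(A))|\le\mathbb P|u|\le\frac CM.
$$
Also $|U|\le C\sum_jt_j\le C/\sqrt{nM}$.

Finally, for any bounded $v$, the variable $\mathbb P_nv-v(X_1)/n$ is independent of $X_1$. As $\psi_j$ is $1$-Lipschitz, symmetry of the sample gives
$$
n\big|\operatorname{Cov}(\psi_j(\mathbb P_nv),\mathbb P_n(A))\big|
=n\Big|\mathbb E\Big[(1_A(X_1)-\mathbb P(A))\Big(\psi_j(\mathbb P_nv)-\psi_j\big(\mathbb P_nv-\tfrac{v(X_1)}n\big)\Big)\Big]\Big|\le\mathbb P|v|.
$$
Thus $n|\operatorname{Cov}(U,\mathbb P_n(A))|\le C\sum_jM_j^{-1}\le C/M$. By (2.6), $\Delta(\widehat f;\mathcal H)\le C/M$, which proves (b).

#### All boxes

If $nM^{-2s-2}\le(\log n)/M$, the estimator $\widehat f_M$ has the required excess and order. Assume the opposite, and put
$$
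\varepsilon=\Big(\frac{\log n}{nM}\Big)^{1/2},\qquad D=\varepsilon^{-1/(s+1)}\ge M,\qquad\delta=(\log n)^{-1/2},\qquad u_A=S_M1_A .
$$
Recall that $M\le\sqrt n/(8\log n)$.

We correct the bias of $K_M\mathbb P_n$ by a minimum-distance fit, in the spirit of Yatracos [20]. By (2.6), the correction must be both accurate and almost uncorrelated with the frequencies. To make it almost uncorrelated, we compute it from a subsample whose low harmonics have been randomly distorted.

*Step 1: construction.* Let $Y_{\ell k}$ be real orthonormal harmonics. Let $\xi=(\xi_{\ell k})$ be a standard Gaussian vector independent of the data, and set
$$
W=\sum_{1\le\ell\le M/4}\Big(\frac M{n\ell}\Big)^{1/2}\sum_k\xi_{\ell k}Y_{\ell k}.
$$
The variance of $W(x)$ does not depend on $x$ and is at most $M^2/n$. Hence $\Pr(|W(x)|>\delta/2)\le2n^{-8}$. The sup norm of $W$ is at most twice the maximum of $|W|$ on a fixed set of $CM^2$ points. So
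$$
\Pr(\|W\|_\infty>\delta)\le n^{-6}.
$$

If $\|W\|_\infty\le\delta$, keep each $X_i$ independently with probability $e^{W(X_i)}/2\in[1/3,1]$. Let $m=\lfloor n/4\rfloor$. Let $\Omega$ be the event that $\|W\|_\infty\le\delta$ and at least $m$ points are kept. When $\|W\|_\infty\le\delta$ we have $\Pr(\Omega^c\mid W)\le e^{-cn}$.

On $\Omega$, let $X^*=(X_1^*,\dots,X_m^*)$ be the first $m$ points kept. Given $W$ and the set of kept indices, they are independent of the other observations, and they are i.i.d. from the law $\mathbb P_W$ with density $fe^W/\int fe^Wd\sigma$. We write $\mathbb E^\circ$ for expectation in the *ideal experiment*, in which $X^*$ is an i.i.d. sample from $\mathbb P_W$ for every value of $W$.

Rotated boxes depend on seven parameters. So there is $\mathcal N\subset\mathcal B$, with at most $Cn^7$ members, such that each $A\in\mathcal B$ has $\sigma(A\triangle A')\le1/n$ for some $A'\in\mathcal N$. Let $\mathcal F_n$ be a finite subset of $\mathcal F$ that is $1/n$-dense in the sup norm. Let $\widetilde f$ be the first minimizer over $q\in\mathcal F_n$ of
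$$
\Gamma(q)=\max_{A\in\mathcal N}\Big|\langle q,u_A\rangle-\frac1m\sum_{i\le m}u_A(X_i^*)\Big|.
$$
In the actual experiment, put $\widetilde f=1$ outside $\Omega$. Define
$$
\widehat f=K_M\mathbb P_n+K_DS_M\widetilde f .
$$
Its order is at most $2D$. It satisfies (2.5), because $\|K_DS_M\widetilde f\|_\infty\le CM^{-s}$. It is randomized, but by Jensen's inequality its conditional expectation given the data is at least as good in both risks.

For $A\in\mathcal B$ we have
$$
T=-(\mathbb P_n-\mathbb P)u_A+\Phi,\qquad\Phi=\langle K_D\widetilde f-f,u_A\rangle,\qquad|\Phi|\le C .
$$
By Lemma 6.1 and (2.6), the bound $\Delta(\widehat f;\mathcal B)\le Cn\varepsilon^2=C(\log n)/M$ will follow from
$$
\mathbb E\Phi^2\le C\varepsilon^2,\qquad|\operatorname{Cov}(\Phi,\mathbb P_n(A))|\le C\varepsilon^2. \tag{6.10}
$$

*Step 2: the distortion hardly changes $\mathbb Pu_A$.* Fix $A$, and write $u=u_A$ and $\bar u=u-\mathbb Pu$. Let $\chi$ be the $C^1$ function equal to $e^y$ on $[-\delta,\delta]$ and affine on each side of this interval. Then $|\chi'-1|\le2\delta$. Put
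$$
\Psi(\xi)=\int f\chi(W)\bar u\,d\sigma .
$$
Since the law of $W(x)$ does not depend on $x$, we have $\mathbb E\Psi=0$. When $\|W\|_\infty\le\delta$, we have $|\mathbb P_Wu-\mathbb Pu|\le2|\Psi|$. Moreover $|\nabla\Psi|=[f\chi'(W)\bar u]$, where the seminorm $[\cdot]$ is defined by
$$
[q]^2=\frac Mn\sum_{1\le\ell\le M/4}\frac{\|\Pi_\ell q\|_2^2}\ell .
$$

Choose $p\in\mathcal P_{M/4}$ with $\|f-p\|_\infty\le CM^{-s}\le\delta$, and write
$$
f\chi'(W)\bar u=pu+z-f\chi'(W)\,\mathbb Pu,\qquad|z|\le C\delta|u|.
$$
We have $[pu]=0$, because $u\perp\mathcal P_{M/2}$. The last term has squared seminorm at most $C/(nM)$, because $|\mathbb Pu|\le C/M$.

For the middle term put $\varrho=1-1/M$. The addition formula and the generating function of the Legendre polynomials give
$$
\sum_{1\le\ell\le M/4}\frac{\|\Pi_\ell z\|_2^2}\ell\le4\sum_{\ell\ge0}\varrho^\ell\frac{\|\Pi_\ell z\|_2^2}{2\ell+1}=4\iint\frac{z(x)z(y)}{|x-\varrho y|}\,d\sigma(x)\,d\sigma(y).
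$$
Here $|x-\varrho y|\ge c(M^{-1}+\rho(x,y))$. Summing the local bound of Lemma 6.1(a) over dyadic balls gives
$$
\int\frac{|u(y)|}{|x-\varrho y|}\,d\sigma(y)\le\frac{C\log M}M .
$$
The double integral is therefore at most $C\delta^2M^{-2}\log M\le CM^{-2}$.

Thus $|\nabla\Psi|^2\le C/(nM)$ everywhere. By Gaussian concentration, $|\Psi|\le C\varepsilon$ outside an event of probability $n^{-13}$.

*Step 3: accuracy.* We work in the ideal experiment. If $\|W\|_\infty\le\delta$, then $\mathbb P_Wu_A^2\le C/M$. Since $|u_A|\le C$, Bernstein's inequality gives
$$
\Big|\frac1m\sum_iu_A(X_i^*)-\mathbb P_Wu_A\Big|\le C\varepsilon
$$
with conditional probability at least $1-n^{-13}$. By Step 2 and a union bound over $\mathcal N$, $\Gamma(f)\le C\varepsilon$ with probability at least $1-Cn^{-6}$.

By the choice of the two nets, and since $\|S_M(\widetilde f-f)\|_\infty\le C$,
$$
\sup_{A\in\mathcal B}|\langle\widetilde f-f,u_A\rangle|\le2\Gamma(f)+C/n .
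$$
Next choose $p\in\mathcal P_{D/2}$ approximating $\widetilde f$ as in (2.4). Then
$$
|\langle S_D\widetilde f,u_A\rangle|=|\langle S_M(\widetilde f-p),S_D1_A\rangle|\le CD^{-s-1}=C\varepsilon .
$$
Hence $\mathbb E^\circ\Phi^2\le C\varepsilon^2$. The laws of $\widetilde f$ in the two experiments differ by at most $\Pr(\Omega^c)\le2n^{-6}$ in total variation. This proves the first bound in (6.10).

*Step 4: covariance.* For a bounded function $q$, put
$$
\Xi(q)=\sum_{i\le n}(q(X_i)-\mathbb Pq),\qquad\Xi^*(q)=\sum_{i\le m}(q(X_i^*)-\mathbb P_Wq).
$$
We omit the argument when $q=1_A$. Then $n\operatorname{Cov}(\Phi,\mathbb P_n(A))=\mathbb E[\Phi\,\Xi]$.

Fix $W$ with $\|W\|_\infty\le\delta$. On $\Omega$, the difference $\Xi-\Xi^*$ involves only $W$ and the observations outside $X^*$. The conditional independence in Step 1 gives
$$
\mathbb E[1_\Omega\Phi\,\Xi\mid W]=\Pr(\Omega\mid W)\,\mathbb E^\circ[\Phi\,\Xi^*\mid W]+\mathbb E^\circ[\Phi\mid W]\;\mathbb E[1_\Omega(\Xi-\Xi^*)\mid W].
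$$
We have $\mathbb E[1_\Omega\Xi^*\mid W]=0$ and $\mathbb E[\Xi\mid W]=0$, so the last factor is $O(ne^{-cn})$. Since $|\Xi|,|\Xi^*|\le n$, it follows that
$$
\mathbb E[\Phi\,\Xi]=\mathbb E^\circ[\Phi\,\Xi^*]+O(n^{-5}). \tag{6.11}
$$

Write $1_A=\sigma(A)+w+v$, where $v=S_{M/8}1_A$. Then $w\in\mathcal P_{M/4}$ has mean zero, and $\Xi^*=\Xi^*(w)+\Xi^*(v)$. By Lemma 6.1, $\mathbb E^\circ\Xi^*(v)^2\le Cn/M$. So Step 3 gives
$$
|\mathbb E^\circ[\Phi\,\Xi^*(v)]|\le C\varepsilon\sqrt{n/M}\le Cn\varepsilon^2 .
$$

The function $F(W)=\mathbb E^\circ[\Phi\mid W]$ is smooth and bounded, with bounded gradient. The statistic $\Phi$ depends on $W$ only through the sample $X^*$. Differentiating the likelihood therefore shows that the derivative of $F$ in the direction $w$ is $\mathbb E^\circ[\Phi\,\Xi^*(w)\mid W]$. Gaussian integration by parts gives
$$
\mathbb E^\circ[\Phi\,\Xi^*(w)]=\mathbb E[F(W)\zeta],\qquad\zeta=\sum_{\ell,k}\Big(\frac{n\ell}M\Big)^{1/2}\langle w,Y_{\ell k}\rangle\,\xi_{\ell k}.
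$$
By Lemma 6.1(c),
$$
\mathbb E\zeta^2\le\frac{Cn}M\sum_{1\le\ell\le M/4}\frac1\ell\le Cn^2\varepsilon^2 .
$$
Since $\mathbb EF(W)^2\le\mathbb E^\circ\Phi^2\le C\varepsilon^2$, we get $|\mathbb E^\circ[\Phi\,\Xi^*(w)]|\le Cn\varepsilon^2$.

With (6.11), this proves the second bound in (6.10). As $\Delta^*(N;\mathcal C)\le\Delta^*(N;\mathcal B)$, part (c) follows. $\square$
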